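# Approximating the Pareto frontier in multiparty negotiations: A short proof for a common constraint set and a corrected bound for different sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lou and Wang (2016) proposed a mediated subgradient algorithm for negotiations with strongly convex value functions and compact convex constraint sets. Their main theorem bounds the distance from the Pareto frontier to the finite set that the algorithm produces. We show that this theorem is false as printed. One of its constants must be defined with an absolute value, and even then the bound can fail when the negotiators have different constraint sets. With that constant corrected, we give a short, self-contained proof of a sharper bound for a common constraint set, valid for all step-sizes and initial points. For different sets, we prove the bound with an explicit infeasibility term added and with subgradients bounded over the convex hull of the sets. Both changes disappear when the sets coincide. The corrected bound shows that the algorithm can still reach any prescribed accuracy.

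*Keywords:* Multiparty negotiations; Pareto frontier; Subgradient methods; Strong convexity

## 1. Introduction

Parties who negotiate over continuous issues often want to see a range of efficient agreements without revealing their preferences. Several mediated procedures compute Pareto optimal solutions (POSs) under this restriction. They use proposed constraints (Ehtamo et al., 1999), jointly improving directions (Ehtamo, Kettunen, & Hämäläinen, 2001), or the decomposition of a weighted sum (Heiskanen, 1999).

The authors in Lou and Wang (2016), cited below as LW, let each party take projected subgradient steps while a mediator averages the results. One run is made for each weight vector in a grid. Their main result, LW Theorem 4.1, states that every POS lies within an explicit distance of one of the outputs. Its proof combines a quoted scalarization theorem, a perturbation lemma proved by contradiction, a convergence theorem for one weight vector, and a covering property of the grid. We know of no other proof and of no published correction.

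In this paper we look for the shortest route to this estimate. **The printed statement cannot be proved in full, because it is false.** In Example 5.1, two parties with different constraint sets incur an error of at least $1/2$, while the claimed bound is below $1/4$. Example 5.2 shows that a constant in the bound also needs an absolute value. With that constant corrected, we prove two results.

- For a common constraint set, the LW bound holds with better constants and without a restriction on the step-size (Theorem 3.1). The proof, in Appendix A, rests on one separating hyperplane and one two-sided inequality.
- For different constraint sets, the same argument gives a corrected bound with no regularity assumption on their intersection (Theorem 4.1). When the sets coincide, it implies the LW bound.

The tools are known. The split into a grid error and an iteration error comes from LW. Scalarization by separation is classical (see Ehrgott, 2000), and rounding partial sums is a folklore device. The authors in Hamada and Ichiki (2019, Lemma 12) and Mizota, Hamada, and Ichiki (2021, Lemma 11) compare the minimizers of two weighted sums by adding two growth inequalities, and we do the same. Lipschitz dependence on the weights appears, for smooth objectives, in Roy, So, and Ma (2023). Our recursion is the usual one for a constant step-size (Nedić & Bertsekas, 2001; Schmidt, 2014).

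For different sets, we retain the projection residual and compare an infeasible iterate with a nearby feasible point, as in Nedić, Ozdaglar, and Parrilo (2010) and Nedić and Necoara (2019). The latter paper also notes that strong convexity and bounded subgradients bound the distance to the minimizer. Our contributions are the short arrangement of these tools, a choice of grid weight that permits arbitrary initial points, the counterexamples, and the corrected bound.

Section 2 describes the problem and the algorithm. Sections 3 and 4 treat common and different constraint sets, respectively. Section 5 contains the counterexamples, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries on strongly convex negotiations

There are $n\ge2$ parties. Party $i$ has a compact convex set $X_i\subset\mathbb R^m$ and a convex function $f_i:\mathbb R^m\to\mathbb R$ to be minimized. As in LW, we assume throughout that $X=\bigcap_iX_i$ is nonempty and that $f_i$ is strongly convex on $X_i$ with parameter $\sigma_i>0$.

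The Pareto frontier $\mathcal X_E$ consists of the points $x^*\in X$ for which no $x\in X$ satisfies $f_i(x)\le f_i(x^*)$ for all $i$ with at least one strict inequality.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $P_S$ for the projection onto a closed convex set $S$, and $d(\cdot,S)$ for the distance to $S$. Let $a_+=\max\{a,0\}$, $\sigma=\min_i\sigma_i$, $\sigma_{\max}=\max_i\sigma_i$, and

$$
B=\max_i\max_{x\in X_i}|f_i(x)|,\qquad
L=\sup\{|g|: g\in\partial f_i(x),\ x\in X_i,\ 1\le i\le n\}.
$$

Both constants are finite, since a finite convex function on $\mathbb R^m$ is locally Lipschitz. LW define $B$ without the absolute value, although their Appendix A uses it as a bound on $|f_i|$. The definitions agree for nonnegative functions.

Recall that $\varphi$ is strongly convex with parameter $\sigma$ on a convex set $S$ if, for $u,v\in S$ and $0\le t\le1$,

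$$
\varphi(u+t(v-u))-\varphi(u)\le t\Big(\varphi(v)-\varphi(u)-\frac\sigma2(1-t)|v-u|^2\Big).
$$

Suppose that $\varphi(z)\ge\varphi(u)+\langle g,z-u\rangle$ for all $z\in S$. Then the left side above is at least $t\langle g,v-u\rangle$. Dividing by $t$ and letting $t\downarrow0$ gives

$$
\varphi(v)\ge\varphi(u)+\langle g,v-u\rangle+\frac\sigma2|v-u|^2. \tag{1}
$$

For $\omega$ in the simplex $\Delta_n=\{\omega\in\mathbb R^n:\omega\ge0,\ \sum_i\omega_i=1\}$, the function $F_\omega=\sum_i\omega_if_i$ is strongly convex on $X$ with parameter $\sigma$. Let $\hat x(\omega)$ be its unique minimizer on $X$. Take $x\in X$ and $g_i\in\partial f_i(x)$, and put $r=|x-\hat x(\omega)|$. Applying (1) at $\hat x(\omega)$ with $g=0$, and at $x$ with $g=\sum_i\omega_ig_i$, gives

$$
\frac\sigma2r^2\ \le\ F_\omega(x)-F_\omega(\hat x(\omega))\ \le\ \sum_i\omega_i\langle g_i,x-\hat x(\omega)\rangle-\frac\sigma2r^2. \tag{2}
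$$

This inequality will control both the grid error and the iteration error.

### 2.2. Problem formulation

Fix $\epsilon>0$, a step-size $\alpha>0$ and an integer $T\ge1$. Let

$$
N=\lceil\sqrt n/\epsilon\rceil,\qquad \Omega_\epsilon=\{\omega\in\Delta_n:N\omega\in\mathbb Z^n\}.
$$

List $\Omega_\epsilon$ lexicographically as $\omega^1,\dots,\omega^\nu$, so that $\omega^1=(0,\dots,0,1)$. For each weight $\omega$ in turn, the LW algorithm performs $T$ steps of

$$
\bar x^\omega(k)=\sum_i\omega_ix_i^\omega(k),\qquad
x_i^\omega(k+1)=P_{X_i}\big(\bar x^\omega(k)-\alpha g_i(k)\big), \tag{3}
$$

where $g_i(k)\in\partial f_i(\bar x^\omega(k))$. The first run starts from arbitrary points $x_i(0)\in\mathbb R^m$. Each later run starts from $x_i^{\omega^j}(0)=x_i^{\omega^{j-1}}(T)$. We omit the random mask that LW use for privacy, because the parties subtract it again and recover exactly (3).

The output is $\Theta=\{\bar x^\omega(T):\omega\in\Omega_\epsilon\}$. Set

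$$
E=\sup_{x\in\mathcal X_E}\min_{z\in\Theta}|x-z|,\qquad
C=\max_{\omega\in\Omega_\epsilon}|\bar x^\omega(0)-\hat x(\omega)|^2,\qquad
q=(1-\alpha\sigma)_+.
$$

LW Theorem 4.1 asserts that, for $0<\alpha<n/\sigma_{\max}$,

$$
E\le\sqrt{\frac{2Bn\epsilon}{\sigma}}+\sqrt{C\Big(1-\frac{\alpha\sigma}{n}\Big)^T+\frac{\alpha L^2}{\sigma}}. \tag{4}
$$

We address two questions.

- How directly can (4) be proved when the constraint sets coincide?
- What should replace (4) when they differ?

## 3. Approximation error for a common constraint set

The following theorem answers the first question. Its proof is in Appendix A.

**Theorem 3.1.** *Suppose that $X_1=\dots=X_n$. For all $\epsilon>0$, $\alpha>0$, $T\ge1$ and all initial points in $\mathbb R^m$,*

$$
E\le\min\left\{\sqrt{\frac{2B\sqrt n\,\epsilon}{\sigma}},\ \frac{L\sqrt n\,\epsilon}{\sigma}\right\}+\sqrt{Cq^T+\frac{\alpha L^2}{\sigma}}. \tag{5}
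$$

*In particular, (4) holds whenever $0<\alpha<n/\sigma_{\max}$.*

The last assertion follows from $\sqrt n\le n$ and $0\le q\le1-\alpha\sigma/n$.

In the proof, the perturbation lemma of LW is replaced by the single line (8), and their convergence theorem by (9) and (10). The scalarization and the covering property are proved along the way.

The proof also covers two cases that the published argument misses even for a common set. First, LW establish convergence for $\alpha<1/\sum_i\omega_i\sigma_i$ but use it for all $\alpha<n/\sigma_{\max}$. We observe that no recursion is needed when $\alpha\sigma\ge1$. Second, LW use strong convexity and the bound $L$ at the initial average, which may lie outside $X$. We always select a weight other than $\omega^1$, so the run that we analyze starts in $X$.

Step 3 of the proof remains valid with $\sum_i\omega_i\sigma_i$ in place of $\sigma$. It therefore also proves LW Theorem 3.1 for a common set and an initial average in $X$.

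## 4. Approximation error for different constraint sets

### 4.1. Infeasible averages

When the sets differ, an average of points $x_i\in X_i$ need not lie in $X$. Its value under $F_\omega$ may then be smaller than $F_\omega(\hat x(\omega))$. The last inequality in display (10) of LW discards the difference of these two values as though it were nonnegative. This is where their proof fails.

If the parties can project onto $X$ itself, Theorem 3.1 applies after replacing each $X_i$ by $X$. This requires information that they may wish to keep private, so we now analyze (3) as it stands.

### 4.2. A corrected error bound

Let $K$ be the convex hull of $\bigcup_iX_i$, which is compact. Define

$$
\bar L=\sup\{|g|:g\in\partial f_i(y),\ y\in K,\ 1\le i\le n\},\qquad h(y)=\max_i d(y,X_i).
$$

Put $\theta=1/N$ if $N\ge n$, and $\theta=0$ otherwise. The infeasibility term is

$$
\Psi=\max_{y\in K}\Big\{6\bar L\,d(y,X)-\frac\theta\alpha\big(h(y)-\alpha\bar L\big)_+^2\Big\}\ \ge\ 0. \tag{6}
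$$

It compares the loss caused by an infeasible average with the progress made by the projections. The next theorem is proved in Appendix B.

**Theorem 4.1.** *Under the assumptions of Section 2.1, for all $\epsilon>0$, $\alpha>0$, $T\ge1$ and all initial points in $\mathbb R^m$,*

$$
E\le\sqrt{\frac{2Bn\epsilon}{\sigma}}+\sqrt{Cq^T+\frac{\alpha\bar L^2+\Psi}{\sigma}}. \tag{7}
$$

If the sets coincide, then $K=X$, $\bar L=L$ and $\Psi=0$. In that case (7) implies (4) throughout the LW range of step-sizes.

### 4.3. Reaching a prescribed accuracy

The following consequence is proved in Appendix C. The hypothesis in (ii) is linear regularity of the sets on $K$ (see Bauschke & Borwein, 1996).

**Corollary 4.1.** *Fix the negotiation problem and the initial points. For each fixed $0<\epsilon\le1/\sqrt n$:*

(i) *$\Psi\to0$ as $\alpha\to0$;*

(ii) *if $d(y,X)\le\gamma h(y)$ for some $\gamma>0$ and all $y\in K$, then $\Psi\le(6\gamma+9\gamma^2N)\alpha\bar L^2$.*

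*Moreover, even without the hypothesis in (ii), $E$ can be made arbitrarily small by choosing first $\epsilon$ small, then $\alpha$ small, and then $T$ large.*

## 5. Examples

The first example shows that (4) fails for different sets. The second explains the absolute value in $B$.

**Example 5.1.** Let $n=m=2$, $0<\alpha\le1/4$, $\delta=\sqrt\alpha$ and $a=(1,0)$. Take

$$
X_1=\{(s,0):0\le s\le1\},\qquad X_2=\{(s,\delta s):0\le s\le1\},
$$

$$
f_1(x)=f_2(x)=\tfrac12|x-a|^2.
$$

Then $X=\mathcal X_E=\{0\}$. Let both parties start at this point. We have $\sigma_1=\sigma_2=1$, $B=1/2$, $L=\bar L=1$ and $C\le1+\delta^2\le2$. Consider the convex set

$$
W=\{(s,t):\tfrac12\le s\le1,\ 0\le t\le\delta s\}.
$$

Suppose that the current average $y$ lies in $W$. Both parties project the point $v=(1-\alpha)y+\alpha a$, which lies in $W$ and has $v_1\ge(1+\alpha)/2$. The projections are

$$
(v_1,0)\quad\text{and}\quad(s,\delta s),\qquad s=\frac{v_1+\delta v_2}{1+\alpha}\in[\tfrac12,1].
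$$

Both lie in $W$. Hence, once an update is made from an average in $W$, all later estimates and averages stay in $W$, whatever the weights.

In the first run the weight is $(0,1)$. The average is $(s_k,\delta s_k)$, where $s_0=0$ and $s_{k+1}=(1-\alpha)s_k+\alpha/(1+\alpha)$. For $k\ge1/\alpha$,

$$
s_k=\frac{1-(1-\alpha)^k}{1+\alpha}\ge\frac45(1-e^{-1})>\frac12.
$$

Thus $\Theta\subset W$ and $E\ge1/2$ whenever $T>\lceil1/\alpha\rceil$. However, for $\alpha=\epsilon=0.01$ and $T=2000$, the right side of (4) is at most

$$
\sqrt{0.02}+\sqrt{2e^{-10}+0.01}<\frac14.
$$

This refutes LW Theorem 4.1 under either definition of $B$. The same data refute LW Theorem 3.1.

No constant factor repairs (4). With $\epsilon=\alpha\to0$ and $T=\lceil\alpha^{-2}\rceil$, its right side tends to zero while $E\ge1/2$.

Nor is it enough to assume that $X$ has an interior point. Enlarge the sets to $[-1,1]\times[-1,0]$ and $\{(s,t):|s|\le1,\ \delta s\le t\le1\}$. Their intersection has nonempty interior, the frontier and the iterates are unchanged, and $B\le5/2$ and $L\le\sqrt5$. The same limit again contradicts (4).

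**Example 5.2.** Let $X_1=X_2=[0,1]$, with initial points in this interval, and let

$$
f_1(x)=\tfrac12(x^2-1),\qquad f_2(x)=\tfrac12\big((x-1)^2-1\big).
$$

Here $\mathcal X_E=[0,1]$. Since $\Theta$ has at most $\nu$ points, $E\ge1/(2\nu)$. Without the absolute value, $B$ would be zero, and (4) would give $E\le\sqrt{(1-\alpha/2)^T+\alpha}$. For fixed $\epsilon$, this is false when $\alpha$ is small and $T$ is large.

## 6. Conclusion

For a common constraint set, and with $B$ bounding $|f_i|$, the error bound of Lou and Wang follows from a separating hyperplane, a rounding of weights and inequality (2). For different sets the bound is false, because the mediator's average can remain far from the feasible set. The corrected estimate (7) accounts for this effect. The algorithm still approximates every POS to any given accuracy, but the step-size must depend on how the constraint sets meet. We do not claim that the dependence on $N$ in Corollary 4.1(ii) is optimal.

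## Appendix A. Proof of Theorem 3.1

Fix $x^*\in\mathcal X_E$.

*Step 1: choice of the weight.* The set

$$
U=\{u\in\mathbb R^n:\text{ for some }x\in X,\ u_i>f_i(x)-f_i(x^*)\text{ for all }i\}
$$

is nonempty and convex, and $0\notin U$. By the separating hyperplane theorem, some $\omega^*\ne0$ satisfies $\langle\omega^*,u\rangle\ge0$ on $U$. Coordinates can be increased freely within $U$, so $\omega^*\ge0$, and we scale it to lie in $\Delta_n$. Letting $u_i\downarrow f_i(x)-f_i(x^*)$ for each $x\in X$ shows that $x^*=\hat x(\omega^*)$.

Put $s_0=t_0=0$ and, for $1\le i\le n$,

$$
s_i=N(\omega_1^*+\dots+\omega_i^*),\qquad t_i=\max\{1,\lceil s_i\rceil\},\qquad \omega_i=\frac{t_i-t_{i-1}}N.
$$

Since $1\le t_1\le\dots\le t_n=N$, we have $\omega\in\Omega_\epsilon$ and $\omega\ne\omega^1$. Since every $t_i-s_i$ lies in $[0,1]$, we have $\|\omega-\omega^*\|_1\le n/N\le\sqrt n\,\epsilon$.

*Step 2: the grid error.* Write $\hat x=\hat x(\omega)$ and $\rho=|x^*-\hat x|$. Adding the left inequalities in (2) for the pairs $(\omega,x^*)$ and $(\omega^*,\hat x)$ gives

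$$
\sigma\rho^2\le\sum_i(\omega_i-\omega_i^*)\big(f_i(x^*)-f_i(\hat x)\big)\le\|\omega-\omega^*\|_1\min\{2B,L\rho\}. \tag{8}
$$

Hence $\rho$ is at most the first term of (5).

*Step 3: the iteration error.* Write $y_k=\bar x^\omega(k)$, $r_k=|y_k-\hat x|$ and $\beta=\alpha L^2/\sigma$. Because this run is not the first, every $y_k$, including $y_0$, is an average of projections onto $X$. Thus $y_k\in X$, and (2) gives

$$
\sigma r_k^2\le\sum_i\omega_i\langle g_i,y_k-\hat x\rangle\le Lr_k\qquad\text{for all }g_i\in\partial f_i(y_k). \tag{9}
$$

If $\alpha\sigma\ge1$, then already $r_T^2\le L^2/\sigma^2\le\beta$. Otherwise, convexity of $|\cdot|^2$, nonexpansiveness of $P_X$ and (9) give

$$
r_{k+1}^2\le\sum_i\omega_i|y_k-\hat x-\alpha g_i(k)|^2\le(1-2\alpha\sigma)r_k^2+\alpha^2L^2\le qr_k^2+(1-q)\beta, \tag{10}
$$

so $r_k^2\le q^kr_0^2+\beta$ by induction. In both cases $r_T^2\le Cq^T+\beta$. Since $y_T\in\Theta$ and $|x^*-y_T|\le\rho+r_T$, we obtain (5). □

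## Appendix B. Proof of Theorem 4.1

Fix $x^*\in\mathcal X_E$. Steps 1 and 2 of Appendix A did not use equality of the sets. Thus $x^*=\hat x(\omega^*)$ for some $\omega^*\in\Delta_n$, and (8) holds for every weight $\omega$.

*Choice of the weight.* We claim that some $\omega\in\Omega_\epsilon\setminus\{\omega^1\}$ satisfies

$$
\min_i\omega_i\ge\theta,\qquad\|\omega-\omega^*\|_1\le n\epsilon.
$$

If $N<n$, the weight from Appendix A works. If $N\ge n$, put $M=N-n+1$ and $\kappa_i=\max\{1,\lceil M\omega_i^*\rceil\}$. Then $\kappa_i\le M\omega_i^*+1$, with strict inequality when $\omega_i^*>0$. Hence $\sum_i\kappa_i<M+n=N+1$. Increase $\kappa_1$ until the sum is $N$, and let $\omega=\kappa/N$. All its entries are at least $1/N$. Since $\kappa\ge M\omega^*$,

$$
\|\kappa-N\omega^*\|_1\le\|\kappa-M\omega^*\|_1+(N-M)=2(n-1)\le n^{3/2}.
$$

Dividing by $N\ge\sqrt n/\epsilon$ proves the claim.

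Write $\hat x=\hat x(\omega)$, $r_k=|\bar x^\omega(k)-\hat x|$ and $\bar\beta=(\alpha\bar L^2+\Psi)/\sigma$. By (8), $|x^*-\hat x|\le\sqrt{2Bn\epsilon/\sigma}$. It remains to prove that $r_T^2\le Cq^T+\bar\beta$.

*Comparison with a feasible point.* For $u\in X_i$, apply (1) to $f_i$ at $u$ and at $\hat x$, and add. This gives $\sigma|u-\hat x|^2\le2L|u-\hat x|$. Therefore each $X_i$, and hence $K$, lies in the ball of radius $2L/\sigma$ about $\hat x$.

Since $\omega\ne\omega^1$, the point $y=\bar x^\omega(k)$ lies in $K$ for $0\le k\le T$. Put $p=P_X(y)$ and $t=|y-p|$. Then

$$
h(y)\le t\le r_k\le2\bar L/\sigma.
$$

Squaring $|p-\hat x|\ge r_k-t\ge0$ gives $|p-\hat x|^2\ge r_k^2-2r_kt$, and so

$$
\sigma r_k^2\le\sigma|p-\hat x|^2+4\bar Lt. \tag{11}
$$

*The case $\alpha\sigma\ge1$.* Take $k=T$. Since $h(y)\le2\alpha\bar L$ and $h(y)\le t$, we have $(h(y)-\alpha\bar L)_+^2\le\alpha\bar Lt$. Thus (6) gives $\Psi\ge5\bar Lt$. Inequality (2) at $p$ gives $|p-\hat x|\le\bar L/\sigma$. By (11),

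$$
\sigma r_T^2\le\bar L^2/\sigma+4\bar Lt\le\alpha\bar L^2+\Psi=\sigma\bar\beta.
$$

*The case $\alpha\sigma<1$.* Convexity, the subgradient bound, (2) and (11) give

$$
\begin{aligned}
\sum_i\omega_i\langle g_i(k),y-\hat x\rangle
&\ge F_\omega(y)-F_\omega(\hat x)\\
&\ge F_\omega(p)-F_\omega(\hat x)-\bar Lt\ \ge\ \frac\sigma2r_k^2-3\bar Lt.
\end{aligned} \tag{12}
$$

Let $v_i=y-\alpha g_i(k)$. Since $\hat x\in X_i$, the projection satisfies $\langle v_i-P_{X_i}v_i,\hat x-P_{X_i}v_i\rangle\le0$, and therefore

$$
|P_{X_i}v_i-\hat x|^2\le|v_i-\hat x|^2-d(v_i,X_i)^2.
$$

For an index $i$ attaining $h(y)$, we have $d(v_i,X_i)\ge(h(y)-\alpha\bar L)_+$ and $\omega_i\ge\theta$. Averaging over all $i$, and then using (12) and (6), we obtain

$$
r_{k+1}^2\le qr_k^2+\alpha^2\bar L^2+6\alpha\bar Lt-\theta\big(h(y)-\alpha\bar L\big)_+^2\le qr_k^2+(1-q)\bar\beta.
$$

Induction gives $r_T^2\le Cq^T+\bar\beta$. □

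## Appendix C. Proof of Corollary 4.1

Since $\epsilon\le1/\sqrt n$, we have $N\ge n$ and $\theta=1/N$.

For (i), fix $\eta>0$. On the compact set $\{y\in K:d(y,X)\ge\eta\}$, if it is nonempty, the continuous function $h$ has a positive minimum. The expression maximized in (6) is therefore negative on this set for all sufficiently small $\alpha$. Elsewhere it is at most $6\bar L\eta$. As $\eta$ is arbitrary, $\Psi\to0$.

For (ii), put $b=(h(y)-\alpha\bar L)_+$. The expression in (6) is at most

$$
6\gamma\bar L(b+\alpha\bar L)-\frac{b^2}{\alpha N}\le6\gamma\alpha\bar L^2+9\gamma^2N\alpha\bar L^2.
$$

Finally, every run after the first starts in $K$, so

$$
C\le\max\big\{|x_n(0)-\hat x(\omega^1)|^2,\ (\operatorname{diam}K)^2\big\}.
$$

This bound does not depend on $\epsilon$, $\alpha$ or $T$. The last assertion now follows from (7), part (i) and $q<1$. □
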